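# Self-averaging of the number of local optima in the p-spin Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local optima of the Gaussian Ising spin glass with $p$-spin interactions, for any $p\ge2$ and any magnetic field $h$. At every energy where the mean number of optima grows exponentially, we give a necessary and sufficient condition for the number in a typical sample to grow at the same exponential rate. The condition is the vanishing of an explicit supremum over $2\times2$ matrices. It comes from an exact formula for the entropy of optima in the size-biased ensemble. Within this range of energies and for $h\neq0$, the two rates never agree if $p=2$, and agree for at most one energy if $p\ge3$. For $h=0$ and $p\geq3$ they agree on a neighborhood of every such energy at which the second moment method succeeds. Hence a jump from zero of the annealed overlap in this range is not a transition of typical samples.

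## 1 Introduction

An adaptive walk on a rugged fitness landscape stops at a local optimum, so the number of optima of a given fitness is a basic statistic of the landscape. Its average over a random ensemble is usually easy to obtain. The average may, however, be dominated by exponentially rare landscapes. We determine when this happens for the $p$-spin Ising model,

$$
\mathcal H_p(s)=-\sqrt{\frac{p!}{2N^{p-1}}}\sum_{|I|=p}J_I\,s_I-h\sum_i s_i ,\qquad s\in\{\pm1\}^N ,
$$

where $I$ runs over subsets of $\{1,\dots,N\}$, $s_I=\prod_{i\in I}s_i$, and the $J_I$ are independent standard Gaussians. A state is a *local optimum* if every single spin flip raises its energy. We call the number of optima *self-averaging* if its typical value and its mean have the same exponential growth rate.

De Oliveira and Fontanari [1] calculated the exponent $f(\epsilon)$ of the mean number of optima at energy density $\epsilon$. Assuming a symmetric saddle point, they also calculated the exponent $g(q,\epsilon)$ of the mean number of pairs with overlap $q$. They used the maximizer $q_t$ of $g$ to test self-averaging. For $h=0$ they found numerically that $q_t$ leaves zero continuously at $\epsilon=-0.672$ when $p=2$, in agreement with replica calculations [2], and by a jump at $\epsilon=-0.792$ when $p=3$. This test is only a sufficient one, since the second moment can itself be dominated by rare samples.

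Rigorous first moment formulas were obtained for $p=2$ by Addario-Berry, Devroye, Lugosi and Oliveira [3], and for a wide class of models by McKenna and Wu [4]. For $p=2$ and $h=0$, Dandi, Gamarnik and Zdeborová [5] used a numerically verified second moment bound to find states that are stable at all but $o(N)$ sites. Their method is inconclusive below $\epsilon\approx-0.672$. Minzer, Sah and Sawhney [6] obtained exactly stable states for $\pm1$ pair couplings, also from a computer-assisted second moment bound.

The aim of this paper is to replace the second moment test by an exact criterion. Let $\mathcal N$ count the optima with energy density near $\epsilon$ and magnetization near $m$, and let $f(\epsilon,m)$ be the exponent of its mean. We define an explicit function $K(\epsilon,m)\ge0$ in equation (7). For all $p\ge2$ and $h$, and whenever $|m|<1$ and $f(\epsilon,m)$ is finite, we prove that

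$$
\lim_{N\to\infty}\frac1N\,\frac{\mathbb E[\mathcal N\ln\mathcal N]}{\mathbb E\mathcal N}=f(\epsilon,m)+K(\epsilon,m)
$$

(Theorem 1). When $f>0$, the number of exact local optima is self-averaging if and only if $K=0$ (Theorem 2). At energies with $f(\epsilon)>0$ this has the following consequences.

* For $h\ne0$, self-averaging always fails if $p=2$. If $p\ge3$ it can hold at only one energy, and it does hold there when $p$ is large and $|h|$ is small.
* For $h=0$ it fails near the lower zero of $f$, for every $p$. For $p=2$ it fails at all energies below the value $-0.672\ldots$ mentioned above.
* For $h=0$ and $p\ge3$ it holds, and the overlap in a typical sample is zero, on a neighborhood of every energy at which $q=0$ maximizes $g$.

No proof uses numerical input.

The idea of locating the failure of an annealed average through a planted ensemble comes from random constraint satisfaction [7, 8]. We evaluate that ensemble by Mourrat's Hamilton–Jacobi method [9], developed for tensor inference in [10, 11], and we borrow from adaptive interpolation [12, 13]. The identification of the limit in [10, 11] uses convexity of the free energy. Under the stability constraints we only know that its gradient is monotone in the matrix order, and we show that this is enough.

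Section 2 fixes the notation and defines $K$. Sections 3 and 4 prove Theorems 1 and 2. Section 5 derives the consequences, and Section 6 contains concluding remarks.

## 2 The formalism

Write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\kappa=\varphi/\Phi$, so that $-1<\kappa'<0$. Let $S(m)$ be the entropy of a spin with mean $m$. Relative entropy is denoted by $D$, and the quadratic Wasserstein distance by $W_2$. For symmetric matrices, $X\cdot Y=\operatorname{tr}XY$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. "With high probability" means with probability tending to one.

We use two standard tools [14]. First, a standard Gaussian measure reweighted by a log-concave function satisfies Gaussian concentration, the Poincaré inequality with constant one, and Talagrand's inequality $W_2^2\le2D$. Second, Sudakov's inequality gives $\mathbb E\max_j x_j\cdot G\ge c\,d\sqrt{\ln M}$ for $M$ vectors $x_j$ at mutual distance at least $d$ and a standard Gaussian vector $G$.

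Put $c_N^2=(p-1)!/N^{p-1}$ and $b=h\sqrt{2/p}$, and define

$$
y_i=(A_sJ)_i=c_N\sum_{I\ni i}J_Is_I,\qquad \Delta_i=y_i+bs_i .
$$

The state $s$ is a local optimum exactly when all the stabilities $\Delta_i$ are positive. If $s$ has energy density $\epsilon$ and magnetization $m$, the average of the $y_i$ is

$$
u=-\sqrt{2p}\,(\epsilon+hm).
$$

For two states with overlap $q$, let $\pi_i=s_is_i'$. Counting the sets $I$ that contain one or two given sites gives, in operator norm,

$$
A_sA_{s'}^{\mathsf T}=q^{p-1}\operatorname{diag}(\pi)+(p-1)q^{p-2}\,\pi\pi^{\mathsf T}/N+O(1/N). \tag{1}
$$

In particular, $y$ has covariance $\Sigma=\alpha_NI+\beta_N\mathbf 1\mathbf 1^{\mathsf T}/N$, where $1-O(1/N)\le\alpha_N\le1$ and $\beta_N=p-1+O(1/N)$.

Call $(\epsilon,m)$ *admissible* if $|m|<1$ and $u+bm>0$. Let $\mathsf E$ average over a single spin $s$ with mean $m$. For an admissible pair there is a unique $a$ such that

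$$
u=a+\mathsf E\,\kappa(a+bs).
$$

Let $\mu_s$ be the law $N(a,1)$ conditioned on $y>-bs$, and let $\mu$ be the resulting joint law of $(s,y)$. Under $\mu$ the mean of $y$ is $u$. Set

$$
f(\epsilon,m)=S(m)+\frac{p-1}{2p}u^2-\mathsf E D(\mu_s\|\varphi),\qquad
\mathsf E D(\mu_s\|\varphi)=au-\frac{a^2}2-\mathsf E\ln\Phi(a+bs). \tag{2}
$$

A *cell* consists of an attainable magnetization and an interval of energy densities of length at least $N^{-1/2}$. Fix a sequence of cells shrinking to an admissible $(\epsilon,m)$, and let $\mathcal N$ count the optima in the cell. For a state $s$ of the prescribed magnetization, let $E_s$ be the event that it is counted. This event has the form $\{A_sJ\in C_s\}$ with $C_s$ convex.

**Lemma 1.** *We have $N^{-1}\ln\mathbb E\mathcal N\to f(\epsilon,m)$. Given $E_s$, the law of $y$ has relative entropy $o(N)$ with respect to $\bigotimes_i\mu_{s_i}$, and the empirical law of the pairs $(s_i,y_i)$ tends to $\mu$ in $W_2$, in probability.*

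*Proof.* On $C_s$, the density of $N(0,\Sigma)$ with respect to $\bigotimes_i\mu_{s_i}$ is

$$
\exp\left[N(f-S(m))+o(N)-\tfrac12(\alpha_N^{-1}-1)|y|^2\right].
$$

The set $C_s\cap\{|y|^2\le CN\}$ has product measure $e^{-o(N)}$. To see this, change $a$ by $o(1)$ so as to center the energy interval, and apply the central limit theorem. The first two claims follow. Talagrand's inequality and the law of large numbers give the third. ∎

For cells shrinking to a nonadmissible pair, $\mathbb E\mathcal N\le e^{o(N)}$. Indeed, either there are only $e^{o(N)}$ states, or the positive stabilities have sum $o(N)$, which is superexponentially unlikely. Consequently $f(\epsilon)=\sup_mf(\epsilon,m)$, when positive, is attained and is the exponent of the mean number of optima at energy $\epsilon$.

We now introduce a one-site problem. Let $X\succeq0$ be a $2\times2$ matrix with $X_{22}<1$, let $(w,z)\sim N(0,X)$, and put $\lambda=a-(p-1)u/p$. Define

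$$
\ell_X(w,z)=\mathsf E\left[\frac{e^{\,s(w+\lambda z)-\frac12(X_{11}+2\lambda X_{12}+\lambda^2X_{22})}}{\Phi(a+bs)}\;
\Phi\!\left(\frac{sz+a+bs-X_{12}-\lambda X_{22}}{\sqrt{1-X_{22}}}\right)\right],
$$

$$
\Psi(X)=\mathbb E[\ell_X\ln\ell_X],\qquad \mathcal T(X)=\mathbb E\left[\nabla\ell_X\nabla\ell_X^{\mathsf T}/\ell_X\right].
$$

The family $\ell_X$ is *harmonic*: for $X\preceq X'$, the function $\ell_X$ is the convolution of $\ell_{X'}$ with $N(0,X'-X)$. The heat equation therefore gives $\mathcal T=2\nabla\Psi$. The Cauchy–Schwarz inequality shows that $\mathcal T$ is nondecreasing in the matrix order.

Clearly $\mathcal T_{11}<1$. Cauchy–Schwarz in the sum over $s$ also gives

$$
\mathcal T_{22}\le C+\frac{C}{1-X_{22}}\max_s\mathbb E[\Phi(Z_s)\kappa(Z_s)^2],\qquad Z_s=\frac{\sqrt{X_{22}}\,G+a+bs}{\sqrt{1-X_{22}}},
$$

with $G$ standard Gaussian. Since $\Phi\kappa^2$ is bounded and integrable, $\mathcal T_{22}\le C(1-X_{22})^{-1/2}$. Hence, within the domain of $\Psi$,

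$$
0\le\Psi(X+Y)-\Psi(X)\le C\left(Y_{11}+\sqrt{Y_{22}}\right)\qquad\text{for }Y\succeq0. \tag{3}
$$

For any $2\times2$ matrix $Q$ let

$$
\Theta(Q)=Q_{11}^{p-1}Q_{22}+(p-1)Q_{11}^{p-2}Q_{12}Q_{21}. \tag{4}
$$

Then $\Theta(Q)=\omega^{\mathsf T}Q^{\otimes p}\omega$, where $\omega$ is the unit symmetric tensor proportional to the symmetrization of $e_2\otimes e_1^{\otimes(p-1)}$. Tensor products of positive semidefinite matrices are positive semidefinite. Thus for $0\preceq Q\preceq Q'$ we have $0\preceq\nabla\Theta(Q)\preceq\nabla\Theta(Q')$, and

$$
\nabla\Theta(Q)\cdot(Q'-Q)\le\Theta(Q')-\Theta(Q)\le\nabla\Theta(Q')\cdot(Q'-Q). \tag{5}
$$

If $Q_\theta\succeq0$ is nondecreasing in $\theta$, then $(Q_\theta^{\otimes j}-Q_{\theta'}^{\otimes j})\otimes(Q_\theta-Q_{\theta'})\succeq0$. Integration and induction on $j$ give

$$
\int_0^1\Theta(Q_\theta)\,d\theta\ge\Theta\left(\int_0^1Q_\theta\,d\theta\right). \tag{6}
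$$

Finally, call $Q$ *feasible* if $Q_{11}<1$ and $0\preceq Q\preceq\mathcal T(\nabla\Theta(Q))$. We define

$$
\boxed{\;K(\epsilon,m)=\sup_{Q\text{ feasible}}\mathcal B(Q),\qquad \mathcal B(Q)=\Psi(\nabla\Theta(Q))-\frac{p-1}2\,\Theta(Q).\;} \tag{7}
$$

The matrix $Q=0$ is feasible, so $K\ge0$.

## 3 Size-biased number of optima

In the *planted ensemble* $\tilde{\mathbb P}$ we choose $s$ uniformly among the states of the prescribed magnetization, and then draw $J$ conditioned on $E_s$. The law of $J$ has density $\mathcal N/\mathbb E\mathcal N$ with respect to the original law $\mathbb P$. Given $J$, the state $s$ is uniform among the counted optima. We compute the relative entropy of these two laws of $J$ by interpolation.

Let $\Omega=\{(t,X):t\ge0,\ X\succeq0,\ t+X_{22}<1\}$. Take independent variables $J_t\sim N(0,tI)$ and $(w_i,z_i)\sim N(0,X)$, and write $O=(J_t,w,z)$. With $\circ$ denoting the coordinatewise product, set

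$$
\mathcal W_s(O)=e^{\,s\cdot w-NX_{11}/2}\,U_s(A_sJ_t+s\circ z-X_{12}\mathbf 1),\qquad
U_s(y)=\frac{\mathbb P(y+\zeta\in C_s)}{\mathbb P(E_s)} .
$$

Here $\zeta$ is a centered Gaussian with covariance $\Sigma'=(1-t)\Sigma-X_{22}I$. On a region $t+X_{22}\le1-\delta$ we have $\Sigma'\succeq\delta I/2$ for large $N$, and constants below may depend on $\delta$.

Let $L$ be the average of $\mathcal W_s$ over $s$, and put

$$
F_N(t,X)=N^{-1}\mathbb E[L\ln L].
$$

We extend $\tilde{\mathbb P}$ by giving $(s,O)$ the density $\mathcal W_s(O)$. Brackets $\langle\cdot\rangle$ denote the conditional average over independent copies of $s$ given $O$. The quantity we want is $F_N(1,0)$, which corresponds to $L=\mathcal N/\mathbb E\mathcal N$.

By Prékopa's theorem $U_s$ is log-concave, and so $-\Sigma'^{-1}\preceq\nabla^2\ln U_s\preceq0$. Under $\tilde{\mathbb P}$, the vector $\tau=\nabla\ln U_s$ is a conditional mean of $\Sigma'^{-1}\zeta$, where $\zeta$ is conditioned on an event of probability $\mathbb P(E_s)\ge e^{-CN}$. Hence $\tilde{\mathbb E}|\tau|^k\le C_kN^{k/2}$ for every $k$.

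Let $v_i=(s_i,s_i\tau_i)^{\mathsf T}$, the gradient of $\ln\mathcal W_s$ in $(w_i,z_i)$. For two copies define $R=N^{-1}\sum_iv_iv_i'^{\mathsf T}$. The family $L$ is harmonic in $(t,X)$, so the heat equation and (1) give

$$
2\nabla_XF_N=\tilde{\mathbb E}\langle R\rangle=:Q_N,\qquad
2\partial_tF_N=\frac1N\tilde{\mathbb E}\left|\langle A_s^{\mathsf T}\tau\rangle\right|^2=\tilde{\mathbb E}\langle\Theta(R)\rangle+O(1/N). \tag{8}
$$

As for one site, $Q_N\succeq0$ is nondecreasing in $t$ and $X$, and $(Q_N)_{11}\le1$. The functions $F_N$ are uniformly Lipschitz on $\{t+X_{22}\le1-\delta\}$.

**Lemma 2.** *$F_N(0,X)\to\Psi(X)$ locally uniformly.*

*Proof.* By the Lipschitz bound it suffices to treat a fixed positive definite $X$. In the planted ensemble, $y=s\circ z-X_{12}\mathbf 1+\zeta$ has the conditional law described in Lemma 1. Given $(s,y)$, the pairs $(s_iw_i,s_iz_i)$ are jointly Gaussian. Their means are $X(1,(\Sigma^{-1}y)_i)^{\mathsf T}$, and their covariance is $X\otimes I-Xe_2e_2^{\mathsf T}X\otimes\Sigma^{-1}$.

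Compare this with a product model in which the $(s_i,y_i)$ are independent with law $\mu$. In that model, replace $(\Sigma^{-1}y)_i$ by $y_i-(p-1)u/p$ in the mean and $\Sigma^{-1}$ by $I$ in the covariance. The means change by $o(\sqrt N)$ in $L^2$. The covariances are uniformly nondegenerate, and they change by a bounded rank-one matrix plus $O(1/N)$. By Lemma 1 and the chain rule, the planted model has relative entropy $o(N)$ with respect to the product model.

In the product model, $x=y-(p-1)u/p$ has conditional density $e^{\lambda x-\lambda^2/2}\mathbf 1\{x>\lambda-a-bs\}/\Phi(a+bs)$ with respect to $\varphi$. A Gaussian integration then shows that each $(w_i,z_i)$ has density $\ell_X$ with respect to $N(0,X)$. Therefore

$$
NF_N(0,X)=o(N)+\sum_i\tilde{\mathbb E}\ln\ell_X(w_i,z_i).
$$

Since $|\ln\ell_X|\le C(1+w^2+z^2)$, this variable has exponential moments near zero in the product model. The entropy inequality now shows that the sum is $N\Psi(X)+o(N)$. ∎

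**Lemma 3.** *For $\eta>0$, uniformly on compact subsets of $\Omega\cap\{t+X_{22}+2\eta<1\}$,*

$$
\int_0^\eta\left|2\partial_tF_N-\Theta(Q_N)\right|(t,X+\theta I)\,d\theta\to0 .
$$

*Proof.* All moments of $R$ are bounded. By (8), it suffices to show that the integral of $\tilde{\mathbb E}\langle|R-Q_N|\rangle$ tends to zero.

Realize the path $X+\theta I$ by adding Brownian motions to $(w,z)$, and let $M=\langle v\rangle\in\mathbb R^{2N}$. By the formulas of Itô and Girsanov, there is a $\tilde{\mathbb P}$-Brownian motion $B$ such that

$$
d\ln L=M\cdot dB+\tfrac12|M|^2d\theta,\qquad dM=H\,dB,\qquad H=\nabla^2_{w,z}\ln L .
$$

Thus $\int_0^\eta\tilde{\mathbb E}\|H\|^2d\theta\le CN$, where $\|\cdot\|$ is the Hilbert–Schmidt norm. The conditional covariance $\Gamma$ of $v$ equals $H-\langle\nabla^2_{w,z}\ln\mathcal W_s\rangle$. The last term has bounded operator norm, so $\Gamma$ satisfies the same integral bound. Each entry of $R$ has conditional variance at most $N^{-2}(\|\Gamma\|^2+2|M|^2\|\Gamma\|)$. It follows that

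$$
\int_0^\eta\tilde{\mathbb E}\langle|R-\langle R\rangle|^2\rangle\,d\theta\le CN^{-1/2}.
$$

It remains to control $\langle R\rangle=N^{-1}\sum_iM_iM_i^{\mathsf T}$. For a unit vector $n\in\mathbb R^2$, run the same construction along $X+\theta nn^{\mathsf T}$ for a time $\eta'$. It gives

$$
\frac12\int_0^{\eta'}\sum_i(n\cdot M_i)^2d\theta=\ln L_{\eta'}-\ln L_0-\int_0^{\eta'}\sum_i(n\cdot M_i)\,dB_i .
$$

Each term on the right has variance $O(N)$. For $\ln L$ this follows from the Poincaré inequality given $s$, since $\mathcal W_s$ is log-concave and $\tilde{\mathbb E}|\nabla\ln L|^2\le CN$. The conditional law of $\ln L$ does not depend on $s$, by permutation symmetry.

Since $M$ is a martingale, $\tilde{\mathbb E}|M(\theta)-M(0)|^2\le Nr$ for $\theta\le\eta'$, where $r=\operatorname{tr}[Q_N(t,X+\eta'I)-Q_N(t,X)]$. Using three choices of $n$, we obtain

$$
\tilde{\mathbb E}|\langle R\rangle-Q_N|\le\frac{C}{\eta'\sqrt N}+C\sqrt r .
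$$

The integral of $r$ along $X+\theta I$ telescopes and is $O(\eta')$. Take $\eta'=N^{-1/3}$. ∎

**Lemma 4.** *For every feasible $Q_*$ and every $t_0\in(0,1)$,*

$$
\liminf_NF_N(t_0,0)\ge\mathcal B(Q_*)-C\sqrt{1-t_0},
$$

*where $C$ depends neither on $t_0$ nor on the sequence of cells.*

*Proof.* Let $X^*=\nabla\Theta(Q_*)$, so that $X^*_{22}<1$, and let $\mathcal V=\{V\succeq X^*:V_{22}\le1\}$. We claim that for each $Q\succeq0$ with $Q_{11}\le1$ there is $V\in\mathcal V$ with

$$
\Theta(Q)-V\cdot(Q-Q_*)\ge\Theta(Q_*). \tag{9}
$$

Put $Z=Q-Q_*$ and $\vartheta=-\inf_x(Z_{11}x^2+2Z_{12}x+Z_{22})$. If $\vartheta\le0$, then $Z\succeq0$, and $V=X^*$ works by (5). Otherwise take

$$
V=X^*+(1-X^*_{22})\,(x,1)^{\mathsf T}(x,1).
$$

If $\vartheta=\infty$, a suitable $x$ makes the left side of (9) arbitrarily large. If $\vartheta<\infty$, take the minimizing $x$, so that $V\cdot Z=X^*\cdot Z-(1-X^*_{22})\vartheta$. Since $Z+\vartheta e_2e_2^{\mathsf T}\succeq0$, equations (4) and (5) give

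$$
\Theta(Q)+\vartheta\ge\Theta(Q+\vartheta e_2e_2^{\mathsf T})\ge\Theta(Q_*)+X^*\cdot Z+\vartheta X^*_{22}.
$$

This is (9).

Let $\eta<(1-t_0)/3$, and let bars denote the average over $X+\theta I$, $0\le\theta\le\eta$. By Lemma 3 and (6), $2\partial_t\bar F_N\ge\Theta(\bar Q_N)-o(1)$, locally uniformly on $\{t+X_{22}\le t_0\}$. On that region $\bar Q_N$ stays in a fixed compact set. A partition of unity gives a continuous map $V(Q)\in\mathcal V$ on this set that satisfies (9) up to an error $\eta$.

By Peano's theorem we can solve $\dot X=-V(\bar Q_N(t,X))$ backwards from $X(t_0)=0$. The solution stays bounded and satisfies $X\succeq(t_0-t)X^*$ and $t+X_{22}\le t_0$. Along it,

$$
\frac d{dt}\left[2\bar F_N-Q_*\cdot X\right]\ge\Theta(Q_*)-\eta-o(1).
$$

Integrate, apply Lemma 2, and let $\eta\to0$. This gives

$$
\liminf_N2F_N(t_0,0)\ge t_0\Theta(Q_*)+\inf\left\{2\Psi(Y)-Q_*\cdot Y:\ Y\succeq t_0X^*,\ Y_{22}\le t_0\right\}.
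$$

For such $Y$, put $Y'=Y+(1-t_0)X^*\succeq X^*$. Feasibility and monotonicity give $\mathcal T\succeq Q_*$ on the segment from $X^*$ to $Y'$. Hence

$$
2\Psi(Y')-Q_*\cdot Y'\ge2\Psi(X^*)-Q_*\cdot X^*=2\Psi(X^*)-p\,\Theta(Q_*).
$$

By (3), replacing $Y'$ by $Y$ costs at most $C\sqrt{1-t_0}$. ∎

**Lemma 5.** *For every $t_0\in(0,1)$, $\limsup_NF_N(t_0,0)\le K$.*

*Proof.* Let $F$ be a locally uniform subsequential limit of $F_N$. Each $F_N$ is convex along positive semidefinite directions in $X$. Therefore $Q_N\to\mathsf Q:=2\nabla_XF$ at the interior points where $F$ is differentiable. By Lemma 3, $2\partial_tF=\Theta(\mathsf Q)$ on a set $\Omega'$ of such points that has full measure. On $\Omega'$ the matrix $\mathsf Q$ is nondecreasing.

Write $P\prec P'$ if $t<t'$ and $X'-X$ is positive definite. For $P\in\Omega$, let $\mathsf Q^+(P)$ be the monotone limit of $\mathsf Q(P')$ as $P'\to P$ with $P'\in\Omega'$ and $P'\succ P$. It has three properties.

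1. For each $\eta'>0$ we have $\mathsf Q\preceq\mathsf Q^+(P)+\eta'I$ near $P$.
2. The relation $Q\preceq\mathsf Q^+(P)$ is closed in $(P,Q)$.
3. $\mathsf Q^+(0,X)\preceq\mathcal T(X)$.

The first two hold because any $P'\succ P$ dominates a neighborhood of $P$. For the third, take $Y\succeq0$ and use convexity to bound $\mathsf Q(t',X')\cdot Y$ by $2[F(t',X'+\theta Y)-F(t',X')]/\theta$. Then let $(t',X')\to(0,X)$, and afterwards $\theta\to0$.

Choose $\eta>0$ with $t_0(1+\eta)<1$, and let $\Theta_\eta(Q)=\Theta(Q)+\eta\operatorname{tr}Q$. Consider the triples $(t,X,Q)$ with $0\le t\le t_0$ that satisfy

$$
\begin{gathered}
0\preceq Q\preceq\mathsf Q^+(t,X),\qquad 0\preceq X\preceq(t_0-t)\nabla\Theta_\eta(Q),\\
2F(t_0,0)\le2F(t,X)+(t_0-t)\Theta_\eta(Q)-Q\cdot X .
\end{gathered} \tag{10}
$$

They all have $t+X_{22}\le t_0(1+\eta)$, and they form a compact set containing $(t_0,0,0)$. Take one with minimal $t$, and put $P=(t,X)$. By (5), increasing $Q$ to $\mathsf Q^+(P)$ preserves (10), so assume $Q=\mathsf Q^+(P)$.

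Suppose that $t>0$. Let $V=\nabla\Theta_\eta(Q)$ and $\mathbf d=(-1,V)$. By property 1, $\nabla\Theta(\mathsf Q)\preceq V$ near $P$. By (5), the function

$$
\mathsf G=V\cdot\mathsf Q-\Theta(\mathsf Q)=2\partial_{\mathbf d}F
$$

is then nondecreasing near $P$. For small $\delta>0$ and almost every $P'$ near $P$,

$$
2F(P'+\delta\mathbf d)-2F(P')=\int_0^\delta\mathsf G(P'+\theta\mathbf d)\,d\theta .
$$

The left side is continuous, so it is nondecreasing in $P'$. Differentiating it gives $\mathsf Q(P'+\delta\mathbf d)\succeq\mathsf Q(P')$ whenever both points lie in $\Omega'$.

For almost every $P'\succ P$ near $P$ we therefore have $\mathsf Q\succeq Q$ almost everywhere on the segment. By (5), $\mathsf G\ge V\cdot Q-\Theta(Q)$ there. Letting $P'\to P$ yields

$$
\mathsf Q^+(P+\delta\mathbf d)\succeq Q,\qquad 2F(P+\delta\mathbf d)\ge2F(P)+\delta\,[V\cdot Q-\Theta(Q)].
$$

So $(t-\delta,X+\delta V,Q)$ satisfies (10), contradicting minimality. Hence $t=0$.

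Now use property 3 and let $\eta\to0$ along a subsequence. We obtain $Q,X\succeq0$ with $X_{22}\le t_0$ and

$$
Q\preceq\mathcal T(X),\qquad X\preceq\nabla\Theta(Q),\qquad 2F(t_0,0)\le2\Psi(X)+\Theta(Q)-Q\cdot X .
$$

Then $Q_{11}<1$, and $Q$ is feasible by monotonicity of $\mathcal T$. Moreover $2\Psi(X)-Q\cdot X\le2\Psi(\nabla\Theta(Q))-p\,\Theta(Q)$, because $\mathcal T\succeq Q$ on the segment from $X$ to $\nabla\Theta(Q)$. Thus $F(t_0,0)\le\mathcal B(Q)\le K$. ∎

**Theorem 1.** *For every $p\ge2$, every $h$, and every sequence of cells shrinking to an admissible $(\epsilon,m)$,*

$$
\lim_{N\to\infty}\frac1N\,\frac{\mathbb E[\mathcal N\ln\mathcal N]}{\mathbb E\mathcal N}=f(\epsilon,m)+K(\epsilon,m).
$$

*Equivalently, the laws of the couplings satisfy $N^{-1}D(\tilde{\mathbb P}\|\mathbb P)\to K(\epsilon,m)$.*

*Proof.* By Lemmas 4 and 5, it remains to exchange the limits $N\to\infty$ and $t\to1$. Under $\tilde{\mathbb P}$ we may write $J_t/\sqrt t=\sqrt t\,J+\sqrt{1-t}\,J'$, with $J'$ an independent standard Gaussian. Let $D_t$ be the relative entropy of the law of $J_t$ given $s$, with respect to $N(0,tI)$. Then $D_t-NF_N(t,0)$ is the mutual information of $s$ and $J_t$. Data processing gives

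$$
0\le F_N(1,0)-F_N(t,0)\le(D_1-D_t)/N .
$$

By Lemma 1, $D_1/N\to\mathsf ED(\mu_s\|\varphi)-(p-1)u^2/2p$. Put $y^t=A_sJ_t/\sqrt t$. Comparing $N(0,\Sigma)$ with $N(0,I)$ and using superadditivity of relative entropy, we get

$$
D_t\ge\sum_iD(\text{law of }y_i^t\,\|\,\varphi)-\frac{p-1}{2p}\,t\,u^2N-o(N).
$$

As $N\to\infty$ and then $t\to1$, the law of $y_i^t$ tends weakly to $\mu_{s_i}$, by Lemma 1 and exchangeability among sites of equal spin. Lower semicontinuity of $D$ shows that $(D_1-D_t)/N\to0$ in this double limit. ∎

## 4 Typical number of optima

Let $\mathcal N_\delta(\epsilon,m)$ count the optima whose energy density and magnetization are within $\delta$ of $\epsilon$ and $m$. Let $\mathcal N_\delta(\epsilon)$ be the count with no restriction on magnetization. When $f>0$, Markov's inequality bounds the growth rates of these counts by $f+o(1)$ as $\delta\to0$. The next theorem decides when that bound is attained.

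**Theorem 2.** *Let $p\ge2$, let $h$ be arbitrary, and let $(\epsilon,m)$ be admissible with $f=f(\epsilon,m)>0$.*

*(a) If $K(\epsilon,m)=0$, then for every $\delta>0$ we have $\mathcal N_\delta(\epsilon,m)\ge e^{N(f-\delta)}$ with high probability.*

*(b) If $K(\epsilon,m)>0$, there are $c,\delta>0$ such that $\mathbb P\big(\mathcal N_\delta(\epsilon,m)\ge e^{N(f-c)}\big)\le e^{-cN}$ for large $N$.*

*When $f(\epsilon)>0$, the count $\mathcal N_\delta(\epsilon)$ satisfies the conclusion of (a), with $f=f(\epsilon)$, if $K(\epsilon,m)=0$ at some maximizer $m$ of $f(\epsilon,\cdot)$. Otherwise it satisfies the conclusion of (b).*

*Proof of (b).* By Lemma 4 there is $t<1$, independent of the sequence of cells, with $F_N(t,0)\ge K/2$ for large $N$. Convexity of relative entropy gives

$$
NF_N(t,0)\le\frac t{2(1-t)}\,W_2^2(\tilde{\mathbb P},\mathbb P).
$$

Hence $W_2^2(\tilde{\mathbb P},\mathbb P)\ge20cN$, with $c=(1-t)K/(20t)$.

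Let $\mathcal A=\{\mathcal N\le e^{cN}\mathbb E\mathcal N\}$, and suppose that $\tilde{\mathbb P}(\mathcal A)\ge e^{-2cN}$. By symmetry $\mathbb P(\mathcal A\,|\,E_s)=\tilde{\mathbb P}(\mathcal A)$ for every $s$. Talagrand's inequality for each $\mathbb P(\cdot\,|\,E_s)$ places $\tilde{\mathbb P}(\cdot\,|\,\mathcal A)$ within distance $\sqrt{4cN}$ of $\tilde{\mathbb P}$. Its density with respect to $\mathbb P$ is at most $e^{3cN}$, so it is also within $\sqrt{6cN}$ of $\mathbb P$. This is impossible, since $(2+\sqrt6)^2<20$. Therefore

$$
\mathbb P\left(\mathcal N\ge e^{-cN}\mathbb E\mathcal N\right)\le\mathbb P(\mathcal A^c)+e^{cN}\tilde{\mathbb P}(\mathcal A)\le2e^{-cN}. \tag{11}
$$

For some $\delta>0$ and all large $N$, both (11) and $\mathbb E\mathcal N\le e^{N(f+c/2)}$ hold for every cell within $2\delta$ of $(\epsilon,m)$. Otherwise we could extract a sequence of cells violating them. Sum over polynomially many cells and decrease $c$.

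*Proof of (a).* We transfer many approximate optima from the planted ensemble, open a small gap in their stabilities, and then repair them. The second step exposes the disorder in stages, in the spirit of the multistage correction of Kim and Roche [15].

Let $\mathcal F=-\sqrt{2/p}\,\mathcal H_p$ be the fitness, and let $s^T$ be $s$ with the spins in $T$ flipped. Then

$$
\mathcal F(s^T)-\mathcal F(s)=-2\sum_{i\in T}\Delta_i+\xi_{s,T}\cdot J,\qquad
(\xi_{s,T})_I=c_Ns_I\left[(-1)^{|I\cap T|}-1+2|I\cap T|\right]. \tag{12}
$$

Only sets with $|I\cap T|\ge2$ contribute, so $|\xi_{s,T}|\le C|T|/\sqrt N$. Fix a small $\gamma>0$ and let $k=\lfloor\gamma^3N\rfloor$. By a union bound, a standard Gaussian $G$ satisfies, with high probability,

$$
|A_sG|\le C\sqrt N,\qquad|\xi_{s,T}\cdot G|\le Ck\qquad\text{for all }s\text{ and all }|T|=k. \tag{13}
$$

*Step 1: approximate optima.* Call $s$ *good* for $J$ if the empirical law of $(s_i,y_i)$ is within $\gamma^2$ of $\mu$ in $W_2$, and $\max_{|T|=k}|\xi_{s,T}\cdot J|\le\gamma k/4$.

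Given $E_s$, the mean of $J$ is $A_s^{\mathsf T}\Sigma^{-1}\mathbb E[y\,|\,E_s]$, whose entries are $O(c_N)$. So $\xi_{s,T}\cdot J$ has mean $O(k^2/N)$. By Gaussian concentration, its maximum absolute value over $T$ is at most $Ck\gamma^{3/2}\sqrt{\ln(1/\gamma)}$ with high probability. With Lemma 1, this shows that the planted state is good with high probability, even with both tolerances halved.

Also $\tilde{\mathbb P}(\mathcal N\le e^{-\gamma N}\mathbb E\mathcal N)\le e^{-\gamma N}$. Thus, with high probability, a planted sample has at least $e^{N(f-2\gamma)}$ states that are good with halved tolerances.

Since $K=0$, Theorem 1 and Talagrand's inequality couple the planted sample to a standard Gaussian $J'$ at distance $o(\sqrt N)$. Hence the set $\mathcal S_0$ of good states of $J'$ has at least $e^{N(f-2\gamma)}$ elements with high probability.

*Step 2: opening a gap.* For constants $c_0\le1/2$, $C_0$ and $C_1\ge1$ chosen below, put

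$$
\beta=\gamma^{1/4},\qquad d_j=C_0\gamma^{3/2}\left(1-\frac{c_0^2}{C_1}\right)^{j/2},\qquad\eta_j=\frac{c_0d_j}{C_1\sqrt\beta}.
$$

Let $n=O(\ln(1/\gamma))$ be the first index with $d_n\le\gamma^3$. With independent standard Gaussians $G_j$, set

$$
J^0=\Big(1-\sum_{j<n}\eta_j^2\Big)^{1/2}J',\qquad J^{j+1}=J^j+\eta_jG_j .
$$

Then $J^n$ is a standard Gaussian and $\sum_j\eta_j=O(\gamma^{11/8})$. By (13), the stability vector of every state moves by only $O(\gamma^{11/8}\sqrt N)$.

Define the *deficit* of $s$ at stage $j$ as the vector $\psi_s=((\gamma-\Delta_i)_+)_i$, computed with $J^j$. The laws $\mu_s$ have bounded densities. So for $s\in\mathcal S_0$ the initial deficit has norm at most $d_0\sqrt N$, if $C_0$ is large enough. At every stage its support has at most $O(\gamma+\gamma^{3/4})N\le\gamma^{1/2}N$ sites.

Suppose that $\mathcal S_j\subset\mathcal S_0$ has at least $e^{Nf/2}$ elements, all with $|\psi_s|\le d_j\sqrt N$. Choose $\delta_0>0$ so that at most $e^{Nf/4}$ states have absolute overlap above $1-\delta_0$ with a given state. Greedily cover half of $\mathcal S_j$ by disjoint groups of $\lceil e^{\beta N}\rceil$ states, with absolute overlaps at most $1-\delta_0$ inside each group.

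Let $\hat\psi_s=\psi_s/|\psi_s|$, or a coordinate vector if $\psi_s=0$. By (1) and the bound on the supports, the vectors $A_s^{\mathsf T}\hat\psi_s$ in a group have squared mutual distances at least

$$
2\delta_0-2(p-1)\gamma^{1/2}-o(1)\ge\delta_0 .
$$

By Sudakov's inequality and concentration, with conditional probability $1-o(1)$ the group contains a state with

$$
\hat\psi_s\cdot A_sG_j\ge c_0\sqrt{\beta N}.
$$

By a union bound, with conditional probability $1-o(1)$ we also have $\sum_{i\in T}(A_sG_j)_i^2\le C_1\beta N$ for all $s$ in the group and all $|T|\le2\gamma^{1/2}N$. These two estimates fix $c_0$ and $C_1$ in terms of $p$ and $\delta_0$.

For the selected state, the new deficit satisfies $\psi_s'\le(\psi_s-\eta_jA_sG_j)_+$ coordinatewise. Summing squares over the union of the old and new supports gives

$$
|\psi_s'|^2\le|\psi_s|^2-2\eta_jc_0\sqrt{\beta N}\,|\psi_s|+\eta_j^2C_1\beta N\le d_{j+1}^2N .
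$$

For the last inequality, convexity reduces the check to $|\psi_s|=0$ and $|\psi_s|=d_j\sqrt N$.

By Markov's inequality, at least half of the groups succeed with high probability. The selected states then form a set with $|\mathcal S_{j+1}|\ge e^{-\beta N}|\mathcal S_j|/8$. Since $n\beta\to0$ as $\gamma\to0$, the induction continues to $j=n$ and gives $|\mathcal S_n|\ge e^{N(f-o_\gamma(1))}$.

*Step 3: exact optima.* For $s\in\mathcal S_n$ and $|T|=k$, the couplings $J^n$ satisfy

$$
\sum_{i\in T}\Delta_i\ge\gamma k-\gamma^3\sqrt{kN}\ge\frac{\gamma k}2,\qquad
|\xi_{s,T}\cdot J^n|\le\frac{\gamma k}4+Ck\sum_j\eta_j\le\frac{\gamma k}2 .
$$

By (12), every state at Hamming distance $k$ from $s$ is less fit than $s$. The fittest state of the ball of radius $k$ is therefore in its interior. Ties have probability zero, so this state is an exact local optimum.

Its magnetization is within $o_\gamma(1)$ of $m$. Its energy density is within $o_\gamma(1)$ of $\epsilon$, because a union bound gives $|\mathcal F(s)-\mathcal F(s')|\le C\sqrt{kN}$ for all pairs at distance at most $k$. Each optimum is obtained from at most $e^{No_\gamma(1)}$ states $s$. Taking $\gamma$ small proves (a).

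For $\mathcal N_\delta(\epsilon)$, the first assertion follows from (a). For the second, cover $[-1,1]$ by finitely many intervals of magnetization. Use (b) near the maximizers and Markov's inequality elsewhere. ∎

## 5 Dependence on the field and the energy

We first record how the second moment test fits into the criterion. Suppose that a count $0\le\mathcal N'\le\mathcal N$ has mean $e^{Nf+o(N)}$ and second moment at most $e^{2Nf+o(N)}$. Then $K=0$, since otherwise the Paley–Zygmund inequality would contradict (11).

**Corollary 1.** *For each $f_0\in(0,\ln2)$ there is $p_0$ such that $K(\epsilon,0)=0$ whenever $p\ge p_0$ and $f(\epsilon,0)\ge f_0$, for any $h$.*

*Proof.* Choose $q_1\in(0,1)$ with $S(q_1)=f_0$. Pairs with $|q|>q_1$ contribute at most $e^{Nf_0+o(N)}\mathbb E\mathcal N$ to the second moment.

For the other pairs, (1) bounds the maximal correlation of $A_sJ$ and $A_{s'}J$ by $\vartheta=p|q|^{p-2}+o(1)$. Gaussian hypercontractivity gives $\mathbb P(E_s\cap E_{s'})\le\mathbb P(E_s)^{2/(1+\vartheta)}$. Since $\mathbb P(E_s)\ge2^{-N}$, the overlap $q$ contributes at most

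$$
(\mathbb E\mathcal N)^2\exp N\left[-q^2/2+2\vartheta\ln2+o(1)\right].
$$

The bracket is at most $o(1)$ once $p\ge4$ and $4p\,q_1^{p-4}\ln2\le1$. ∎

**Corollary 2.** *Let $h\ne0$, and consider energies with $f(\epsilon)>0$. For $p=2$ the number of optima is self-averaging at none of them. For $p\ge3$ it is self-averaging at no more than one. There is such an energy if $p$ is large and $|h|$ is small enough, depending on $p$.*

*Proof.* The matrix $Q_0=\mathcal T(0)=(m,n)^{\mathsf T}(m,n)$, with $n=\lambda m+\mathsf E[s\,\kappa(a+bs)]$, is feasible. Since $2\Psi(X)\ge Q_0\cdot X$,

$$
\mathcal B(Q_0)\ge\tfrac12\Theta(Q_0)=\tfrac p2\,m^{2p-2}n^2 .
$$

If $m\neq0$ and $n=0$, then $\mathcal B(Q_0)=\Psi(X)$ with $X=m^{2p-2}e_2e_2^{\mathsf T}$. This is positive unless $\ell_X(0,z)\equiv1$. In that case, letting $z\to\pm\infty$ forces $\lambda=0$ and makes the coefficients of both $\Phi$ terms equal to one. Setting $z=-b$ then gives $a=0$. Hence $u=0$, which contradicts $u>a$. So $K>0$ whenever $m\ne0$.

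If $p=2$ and $m=0$, then $n\ne0$ because $\kappa$ is strictly decreasing. In this case $\mathcal B(Q_0)=\Psi(n^2e_1e_1^{\mathsf T})>0$.

For $p\geq3$, self-averaging therefore requires $m=0$ to maximize $f(\epsilon,\cdot)$. By (2), the equation $\partial_mf(\epsilon,0)=0$ reads

$$
a-\frac{p-1}2\left[\kappa(a+b)+\kappa(a-b)\right]+\frac1{2b}\int_{-b}^b\kappa(a+x)\,dx=0 .
$$

The left side increases strictly from $-\infty$ to $\infty$, since $-1<\kappa'<0$. It thus determines a single energy $\epsilon_*$.

As $h\to0$ this equation becomes $a=(p-2)\kappa(a)$, and

$$
f(\epsilon_*,0)\to\ln2+\ln\Phi(a)+\frac{\kappa(a)^2}2-\frac{u^2}{2p}.
$$

The limit tends to $\ln2$ as $p\to\infty$, because $a\to\infty$ and $u=O(\sqrt{\ln p})$. For fixed $p$ and small $h$, the function $f(\epsilon_*,m)-S(m)$ has a uniformly small second derivative in $m$. Then $f(\epsilon_*,\cdot)$ is concave and its maximizer is $m=0$. Corollary 1 and Theorem 2 complete the proof. ∎

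From now on $h=0$, so the maximizer is $m=0$, and we write $K(\epsilon)$. The function $f$ is strictly concave, since $da/du>1$. It is positive at $a=0$ and tends to $-\infty$ at both ends of its domain. Let $\epsilon_0$ be its lower zero.

**Corollary 3.** *Let $h=0$. For every $p\ge2$, $K>0$ on a neighborhood of $\epsilon_0$. For $p=2$, $K>0$ whenever $u\,(1-\kappa(a))>1$, that is, for $\epsilon<-0.672\ldots$*

*Proof.* The first claim rests on the instability of states with many weak local fields, an idea familiar from Palmer and Pond [16]. Let $\epsilon$ be near $\epsilon_0$, and let $\delta$ be small. The density of $\mu_s$ is bounded below on $(0,\delta)$. So with high probability the planted state has a set $T_0$ of $k=\lfloor c\delta N\rfloor$ sites with $\Delta_i\le\delta$.

Given $y$, write $J=G+A_s^{\mathsf T}x$, where $G$ is an independent standard Gaussian and $x=\Sigma^{-1}(y-A_sG)$. With high probability $|x|\le C\sqrt N$, and the restriction of $x$ to $T_0$ has norm at most $C\sqrt k$. For $T\subset T_0$, the entries of $A_s\xi_{s,T}$ are $O(k/N)$ on $T_0$ and $O(k^2/N^2)$ elsewhere. Therefore

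$$
\xi_{s,T}\cdot J=\xi_{s,T}\cdot G+O(k^2/N).
$$

Choose $e^{ck}$ subsets of $T_0$ whose symmetric differences have size at least $k/4$. Their vectors $\xi_{s,T}$ are at mutual distance at least $ck/\sqrt N$. To see this, consider the sets $I$ with two sites in the larger of $T\setminus T'$ and $T'\setminus T$, and all other sites outside $T_0$. By Sudakov's inequality, concentration and (12), some flip raises the fitness by at least $N(c\delta^{3/2}-C\delta^2)$. Thus the planted ground state has energy density at most $\epsilon-c'$ with high probability, where $c'>0$ is uniform for $\epsilon$ near $\epsilon_0$.

Under $\mathbb P$, the ground state is a local optimum, so its energy density is at least $\epsilon_0-o(1)$ by the first moment bound. The ground state energy density is a $C/\sqrt N$-Lipschitz function of $J$. If $K=0$, the coupling in Step 1 of Theorem 2 therefore forces $\epsilon\ge\epsilon_0+c'$. This proves the first claim.

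Now let $p=2$. Then $\nabla\Theta(Q)=\Pi Q\Pi$, where $\Pi$ exchanges the two coordinates. The function $\ell_X$ is even, and the Hessian of $\ell_0$ at the origin is

$$
H_0=\begin{pmatrix}1&u/2\\u/2&\chi\end{pmatrix},\qquad\chi=\frac{u^2}4-u\,\kappa(a).
$$

It follows that $\mathcal T(X)=H_0XH_0+o(|X|)$ and $\Psi(X)=\frac14\operatorname{tr}[(H_0X)^2]+o(|X|^2)$. The hypothesis says that $\chi>(1-u/2)^2$. So $H_0\Pi$ has the simple eigenvalue $\Lambda=u/2+\sqrt\chi>1$, with eigenvector $x_0=(1,\sqrt\chi)^{\mathsf T}$.

For $Q=xx^{\mathsf T}$ and $X=\Pi Q\Pi$, write $(w,z)^{\mathsf T}=G\,\Pi x$ with a scalar Gaussian $G$. By Cauchy–Schwarz, $\mathcal T(X)\succeq x'x'^{\mathsf T}$, where

$$
x'=\frac{\mathbb E[G\nabla\ell_X]}{\sqrt{\mathbb E[G^2\ell_X]}}=H_0\Pi x+O(|x|^2)
$$

is a smooth function of $x$. For small $\theta$, the implicit function theorem gives $x=\theta(x_0+o(1))$ with $x'=(\Lambda+o(1))x$. This $Q$ is feasible, and $\mathcal B(Q)=(\Lambda^2-1)\chi\,\theta^4+o(\theta^4)>0$. ∎

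Finally we turn to pairs of optima. Here $g(q,\epsilon)$ is the exponent of the mean number of pairs with overlap $q$ and both energy densities near $\epsilon$, with no symmetry assumption. For $p\ge3$, equation (1) gives $g(0,\epsilon)=2f(\epsilon)$.

**Corollary 4.** *Let $h=0$ and $p\ge3$. Suppose that $f(\epsilon_1)>0$ and that $q=0$ is a global maximizer of $g(\cdot,\epsilon_1)$, possibly tied with others. Then $K(\epsilon)=0$ for all $\epsilon$ in a neighborhood of $\epsilon_1$. For these $\epsilon$, draw two optima independently and uniformly from those counted by $\mathcal N_\delta(\epsilon)$. Their overlap tends to zero in probability as $N\to\infty$ and then $\delta\to0$.*

*Proof.* Let $|q|<1$ and $\theta=q^{p-1}$. By (1), the limiting covariance of $(y,y')$ is that of independent pairs with correlations $\pi_i\theta$, except on the span of $\mathbf 1$ and $\pi$ in each copy.

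This four-dimensional block is nondegenerate. Indeed, let $j$ be the number of sites of $I$ at which the two states differ. A null vector would give affine functions $l,l'$ with $l(j)=(-1)^jl'(j)$ for $j=0,1,2,3$, and these must both vanish.

Let $\nu$ be a law of $(\pi,y,y')$ on $\{\pm1\}\times(0,\infty)^2$ with $\mathbb E_\nu\pi=q$. By Sanov's theorem, the mean number of pairs of optima with empirical law near $\nu$ has exponent

$$
\mathcal G(\nu)=\ln2+S(q)-\mathbb E_\nu D(\nu_\pi\|\varphi_{\pi\theta})+\mathcal R_q(\nu).
$$

Here $\nu_\pi$ is the conditional law given $\pi$, and $\varphi_{\pi\theta}$ is the standard bivariate Gaussian with correlation $\pi\theta$. The term $\mathcal R_q$ is a quadratic form in the four conditional means, with coefficients continuous in $q$. Gaussian tails allow us to restrict to laws with bounded second moments, on which $\mathcal G$ is upper semicontinuous.

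Call $\nu$ *regular* if both $y$ and $y'$ have the law $\mu_+=\mu_-$. We show that $\mathcal G(\nu)<2f$ for regular $\nu$ with $q\ne0$, at all energies near $\epsilon_1$.

*Overlaps near $\pm1$.* Here the number of pairs has exponent at most $f+S(q)<2f$.

*Overlaps near $0$.* Let $D_0$ be the relative entropy of $\nu$ with respect to the product of a uniform sign and two copies of $\mu_+$. Cauchy–Schwarz and the bound of Hellinger distance by relative entropy show that the means of $\pi$, $\pi y$, $\pi y'$ and $\pi yy'$ are $O(\sqrt{D_0})$.

Put $\Xi=A_sA_{s'}^{\mathsf T}$, $x=\Sigma^{-1}y$ and $x'=\Sigma^{-1}y'$. The operator norm of $\Xi$ is $O(|q|)+o(1)$. The logarithm of the joint Gaussian density divided by the product of its marginals is therefore

$$
x^{\mathsf T}\Xi x'+O\left(\|\Xi\|^2+|\Xi x|^2+|\Xi x'|^2\right)=N\,O(|q|D_0)+o(N),
$$

where we used (1) and $p\ge3$. Hence, for small $|q|$,

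$$
\mathcal G(\nu)-2f\le-D_0+C|q|D_0\le-D_0/2\le-q^2/4,
$$

uniformly for energies near $\epsilon_1$.

*Intermediate overlaps.* By compactness and upper semicontinuity it suffices to work at $\epsilon_1$. Suppose that a regular $\nu$ with $0<|q|<1$ has $\mathcal G(\nu)\ge2f$. By hypothesis it then maximizes $\mathcal G$ at this energy, so it minimizes the relative entropy given $q$ and the four means. Thus $\nu_\pi$ is a Gaussian with correlation $\pi\theta$ and some mean $(a_\pi,a_\pi')$, conditioned on the positive quadrant. Regularity gives

$$
\sum_{\pi=\pm1}c_\pi\,\varphi(y-a_\pi)\,\Phi\!\left(\frac{a_\pi'+\pi\theta(y-a_\pi)}{\sqrt{1-\theta^2}}\right)=\frac{\varphi(y-a)}{\Phi(a)}
$$

for $y>0$, with normalizing constants $c_\pi$. By analyticity this holds for all real $y$.

Letting $y\to\pm\infty$ gives $a_\pm=a$ and $c_\pm=1/\Phi(a)$. The other marginal gives $a_\pm'=a$. Setting $y=a$ now forces $a=0$. The formula for Gaussian quadrant probabilities then yields $q=\frac2\pi\arcsin(q^{p-1})$, which is impossible for $0<|q|<1$.

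Now count only the optima in a cell whose empirical law is within a slowly vanishing distance of $\mu$. By Lemma 1 this count has mean $(1-o(1))\mathbb E\mathcal N$. By the three cases above its second moment is at most $e^{2Nf+o(N)}$. Hence $K=0$.

For the last claim, fix $\eta>0$. For a small enough weak neighborhood of $\mu$, there is $c>0$ such that the following hold for all small $\delta$. The mean number of pairs with both empirical laws in the neighborhood and $|q|\ge\eta$ is at most $e^{N(2f-c)}$. The mean number of optima with empirical law outside it is at most $e^{N(f-c)}$. Markov's inequality and Theorem 2(a) finish the proof. ∎

## 6 Conclusion

Wherever the mean number of optima grows exponentially, the three-variable problem (7) decides whether a typical landscape has the same growth rate. This holds for every $p\ge2$ and every field.

For $p\ge3$ and $h=0$ the criterion is strictly stronger than the second moment test. At an energy with $f>0$ where $q_t$ jumps from zero, $q=0$ is still a maximizer of $g$, so Corollary 4 applies. The jump reported in [1] at $\epsilon=-0.792$ for $p=3$ is of this kind. Typical samples keep the annealed growth rate and zero overlap on both sides of such a jump. Self-averaging is nevertheless lost before $\epsilon_0$ is reached, by Corollary 3.

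For $p=2$ and $h=0$ we proved that self-averaging fails below $-0.672\ldots$. That it holds immediately above this energy follows from our criterion together with the second moment bound checked numerically in [1, 5]; we have not proved that bound. We have also not shown that the zero set of $K$ is an interval, nor determined the typical growth rate where $K>0$.
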